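# Pull, Exchange, or Push: Small-Step Limits of Local Finite-Memory Buffer Rules in Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Asynchronous collaboration-based personalized federated learning (Co-PFL) mixes each arriving model into the buffers of other clients, with a decay that depends on the arrival history. We ask which such rules optimize an objective, and whose data they favor. We study the averaged, small-step equation of a rule under periodic schedules and smooth, strongly convex losses. Our classification covers anonymous rules that have finite radius and memory and use every edge, on fixed regular graphs of degree at least three and girth above twice the radius. A rule has an objective on all such instances if and only if it is of one of three types: pull, exchange, or push. Every other rule has instances where client speeds are almost equal, yet client influences differ exponentially in the number of clients. If influence is a power of speed, the exponent must be 0, 1, or 2. The collaboration-based decay of the recent PACE framework is of none of the three types. We also solve PACE exactly on a fixed path, with one gradient step per upload and no multicast. There, $n$ equally fast clients can differ in influence by $((3-s)/2)^{n-2}$, where $s<1$ is the staleness factor.**

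***Index Terms*—Personalized Federated Learning, Asynchronous Federated Learning, Client Influence, Reversibility**

## I. Introduction

Collaboration-based personalized federated learning (Co-PFL) trains one model per client and couples the models through a *collaboration graph* [2], [3]. PACE, due to Liu *et al.* [1], makes this process asynchronous. Its server keeps a *buffer* for every client and blends each upload into the buffers of the sender's collaborators. The blending coefficient depends on what the receiver has recently heard and on how stale the sender is.

This design opens a large space of algorithms, since any function of the recent history could serve as the coefficient. It also raises a question: *which buffer rules still optimize an objective, and how much does each client count in it?* One might expect a small bias in the coefficients to cause only a small bias in the outcome. However, biases on consecutive edges can multiply.

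We show that there are exactly three ways to avoid this. Over time, the total weight that client $j$ gives to client $i$ must depend only on the receiver (*pull*), be symmetric (*exchange*), or depend only on the sender (*push*).

This paper makes three contributions. The first two concern the averaged equation of a rule on a fixed graph, under periodic schedules. Sec. III defines this equation and states when it describes the iterates.

- We classify the anonymous finite-memory rules of radius $R$ that use every edge, on $d$-regular graphs with $d\ge3$ and girth above $2R$. For $R=1$, the girth condition is vacuous. The three types are exactly the rules that always have an objective. All other rules can be exponentially unbalanced (Theorem 1).
- We determine all laws by which influence can depend on speed alone in this class (Theorem 2). We also characterize, on any connected graph, the finite-memory rules whose influences do not depend on the schedule (Theorem 3).
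- We compute the influences of PACE on a fixed path at finite step size, with one local step and no multicast. Its two decay factors together produce exponential imbalance among equally fast clients (Theorem 4).

## II. Related Work

**Personalized Federated Learning.** FedAMP [2] and pFedGraph [3] aggregate synchronously over a graph. Vanhaesebrouck *et al.* [4] learn graph-coupled models asynchronously by storing each neighbor's latest model. PACE [1] derives its collaboration-based decay by matching normalized weights between two uploads of one client, and then multiplies it by a staleness factor. Its analysis does not identify the long-run weight of each client.

**Asynchronous Federated Learning.** Unequal amounts of work change the objective of a global model [5]. Asynchronous SGD weights clients by their update frequency [6], [7], and rescaled learning rates remove this bias for fixed, harmonic computation times [6]. Other remedies weight updates by participation intervals [8] or keep one buffered message per sender [9].

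These works analyze particular algorithms. We characterize a whole class, in which local rescaling of learning rates cannot repair the unbalanced members.

**Gossip and Reversibility.** Pairwise gossip [10] and broadcast gossip [11] are the prototypes of exchange and push. Morral *et al.* [12] show that i.i.d. row-stochastic mixing weights the losses by a Perron vector, and our notion of influence follows theirs. The closest characterization is by Chen *et al.* [13]. For gossip with constant coefficients on a given graph, they prove that the limit is independent of the order exactly when a cycle-product condition holds.

In our setting, the coefficients are unknown functions of the history. We solve the cycle-product condition for these functions, simultaneously over all schedules. The proof uses Kolmogorov's criterion [15], whose binomial structure is studied in [16]. Its factorization step is an elementary instance of finding linear spaces in toric varieties [17]. The lower bound uses covering graphs in the manner of Angluin [18].

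## III. Preliminary and Problem

### A. PACE Buffer Update

Let $n\ge2$ clients form a fixed, simple, connected graph $G=(V,E)$ with collaboration weights $W$. We write $i\sim j$ for adjacency.

**Assumption 1.** *(Losses) Each local loss $F_j$ is $\mu$-strongly convex and $L$-smooth.*

Client $i$ holds a model $\theta_i$, and the server holds a buffer $\phi_i$. We take local training to be one gradient step. When $i$ uploads, it receives its buffer, and its upload replaces that buffer:
$$(\theta_i,\phi_i)\leftarrow\big(\phi_i,\ \theta_i-\eta\nabla F_i(\theta_i)\big).\tag{1}$$
PACE then sets $\phi_j\leftarrow\phi_j+\alpha_{ij}(\phi_i-\phi_j)$ for $j\ne i$, where
$$\alpha_{ij}=\frac{W_{ji}}{W_{jj}+\sum_{k\in\boldsymbol\pi_j}W_{jk}}\,(1+\tau_i)^{-a}.\tag{2}$$
Here $\boldsymbol\pi_j$ lists the uploads since the last upload of $j$, including the current one. The staleness $\tau_i$ is counted in server rounds, and $a>0$. We study this mechanism without graph re-estimation or multicast.

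### B. Buffer Rules

An *event* is an upload or a tick $*$ of a public clock. A *schedule* is a finite word $u$ over $V\cup\{*\}$ that contains every letter and is repeated forever. An *instance* is a graph together with a schedule.

Let $N_\ell$ count the letter $\ell$ in $u$. The *speed* of client $j$ is $\lambda_j=N_j/N_*$. A schedule is *$K$-bounded* if all $N_\ell\le K$, and *odd* if $N_j$ is odd for every client.

A *rule* computes gains $\beta_{ji}\ge0$ from the history of events, including the current one. At each event, after Eq. (1) if the event is an upload, all buffers are updated simultaneously:
$$\phi_j\leftarrow\phi_j+\rho\eta\sum_{i\sim j}\beta_{ji}(\phi_i-\phi_j).\tag{3}$$
The parameter $\rho>0$ is the collaboration strength. PACE is the case where $\rho\eta\beta_{ji}=\alpha_{ij}$ at uploads of $i$, and $\beta_{ji}=0$ at other events.

**Definition 1.** *(Memory and flow) A rule has memory $m$ if its gains agree on any two histories that share a suffix containing every letter at least $m$ times. Its flow $f_{ji}(u)$ is the sum of $\beta_{ji}$ over one period, taken after $m$ initial periods.*

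The suffix may be arbitrarily long, so finite memory does not bound staleness. Throughout, we assume that rules use every edge: $f_{ji}(u)>0$ for all $u$ and all $i\sim j$.

Fix $d\ge3$ and $R\ge1$. Call a connected $d$-regular graph *admissible* if its girth exceeds $2R$. The *ball* of $j$ consists of the clients within distance $R$ of $j$. In admissible graphs, shortest paths arrange every ball as a copy of the same rooted tree.

**Definition 2.** *(Local rule) A local rule computes $\beta_{ji}$ from the history of ticks and uploads in the ball of $j$, and sets it to zero at other events. It uses one function for all clients of all admissible graphs. This function is invariant under automorphisms of the rooted tree, and has finite memory with respect to the letters it sees.*

With equal weights, the first factor of Eq. (2) is a local rule of radius one. So is its product with any positive function of staleness measured in ticks. Sec. V treats staleness measured in server rounds.

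### C. Influence and Objective

The *averaged equation* of an instance is
$$N_j\nabla F_j(x_j)+\rho\sum_{i\sim j}f_{ji}(x_j-x_i)=0,\qquad j\in V.\tag{4}$$

**Claim 1.** *(Small-step limit) Fix a finite-memory rule, an instance, and $\rho$. Under Assumption 1, Eq. (4) has a unique solution $x$. If the schedule is odd, then $\theta_j$ and $\phi_j$ eventually stay within $O(\eta)$ of $x_j$ as $\eta\to0$. If Eq. (1) is replaced by the single-model update $\phi_i\leftarrow\phi_i-\eta\nabla F_i(\phi_i)$, this holds for $\phi_j$ under every schedule.*

The proof is a standard averaging argument, given in Appendix A. Parity matters because Eq. (1) alternates between two models per client.

View $f_{ji}$ as the rate at which a Markov chain jumps from $j$ to $i$. This chain is irreducible, so up to scale there is a unique $g>0$ with
$$g_j\sum_{i\sim j}f_{ji}=\sum_{i\sim j}g_if_{ij},\qquad j\in V.\tag{5}$$
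Multiplying Eq. (4) by $g_j$ and summing gives
$$\sum_jw_j\nabla F_j(x_j)=0,\qquad w_j=\frac{g_jN_j}{\sum_kg_kN_k}.\tag{6}$$
We call $w_j$ the *influence* of client $j$. Any $x$ solves Eq. (4) for suitable losses $\frac12\|\cdot-\zeta_j\|^2$. Hence $w$ is the only probability vector that balances the gradients for all losses.

An instance *has an objective* if there are weights $v_j>0$ and a differentiable function $\mathcal S$, both independent of the losses, such that $x$ is always a stationary point of $\sum_jv_jF_j(x_j)+\mathcal S(x)$.

**Claim 2.** *(Objective) An instance has an objective if and only if $g_jf_{ji}=g_if_{ij}$ on every edge.*

*Proof.* Under this condition, Eq. (4) says that $x$ minimizes
$$\sum_jg_jN_jF_j(x_j)+\frac\rho2\sum_{\{i,j\}\in E}g_jf_{ji}\|x_i-x_j\|^2.$$
Conversely, every $x$ arises from some losses, so $\nabla_j\mathcal S(x)=\rho(v_j/N_j)\sum_if_{ji}(x_j-x_i)$ everywhere. Symmetry of the Hessian gives $(v_j/N_j)f_{ji}=(v_i/N_i)f_{ij}$. Thus $(v_j/N_j)_j$ solves Eq. (5) and is proportional to $g$. □

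By Kolmogorov's criterion [15], this condition holds if and only if every cycle $j_0,\dots,j_k=j_0$ satisfies
$$\prod_{t=0}^{k-1}f_{j_tj_{t+1}}=\prod_{t=0}^{k-1}f_{j_{t+1}j_t}.\tag{7}$$

## IV. Classification

### A. Overview

Table I defines three types of flow, where $h_j>0$ may depend on the schedule. It also gives an example of each for symmetric $W$. All three examples act only when the sender uploads, as PACE does.

TABLE I: The three types of buffer rule.

| Type | Flow | Example gain when $i$ uploads | Influence in the example |
|---|---|---|---|
| Pull | $f_{ji}=W_{ji}h_j$ | $W_{ji}$ times the number of uploads of $j$ since the previous upload of $i$ | uniform |
| Exchange | $f_{ji}=f_{ij}$ | $W_{ji}$ if that number is positive, and $0$ otherwise | $\propto\lambda_j$ |
| Push | $f_{ji}=W_{ji}h_i$ | $W_{ji}$ | $\propto\lambda_j^2$ |

The first and third examples have $h_j=N_j$. The second is symmetric because a cyclic word in $i,j$ switches equally often in both directions. The condition of Claim 2 holds for the three types with
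$$g_j=1/h_j,\qquad g_j=1,\qquad g_j=h_j,\tag{8}$$
respectively. For local rules, the edge weights are equal and we absorb them into $h$. Such a rule *has a type* if its flows are of that one type on all admissible instances.

**Theorem 1.** *(Trichotomy) For a local rule with $d\ge3$, the following statements about Eq. (4) on admissible graphs are equivalent.*

*(a) Every instance has an objective.*

*(b) The rule is of pull, exchange, or push type.*

*(c) For each $K$, the ratio $\max_jw_j/\min_jw_j$ is bounded over all $K$-bounded instances.*

*If they fail, then for every $\delta>0$ there are $K$, $c>0$, and arbitrarily large odd $K$-bounded instances with*
$$\frac{\max_j\lambda_j}{\min_j\lambda_j}\le1+\delta,\qquad\frac{\max_jw_j}{\min_jw_j}\ge e^{cn},\qquad\max_jw_j\ge c.\tag{9}$$

By Eq. (8), (b) implies (a). On $K$-bounded instances, a ball sees only finitely many possible words, so all flows lie between two positive constants. Hence Eq. (8) also shows that (b) implies (c).

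Sec. IV-B and Sec. IV-C prove that (a) implies (b). Sec. IV-D derives Eq. (9) from the failure of (a), which completes the proof.

### B. From Cycles to Proportional Flows

Fix a graph and a finite-memory rule. Let $\Phi(u)$ be the vector of all counts $N_\ell$ and flows $f_{ji}$. Let $\mathcal L$ be the linear span of these vectors over all schedules.

**Lemma 1.** *(Concatenation) For schedules $u_1,\dots,u_k$ and integers $t_r\ge m$,*
$$\Phi(u_1^{t_1}\cdots u_k^{t_k})=\sum_rt_r\Phi(u_r)+C,\tag{10}$$
*where $C$ does not depend on the $t_r$. A homogeneous polynomial that vanishes at every $\Phi(u)$ vanishes on $\mathcal L$.*

*Proof.* The gains in the first $m$ copies of $u_r$ are determined by those copies and the last $m$ copies of the cyclically preceding word. Every later copy contributes $\Phi(u_r)$. This proves Eq. (10).

Choose the $u_r$ so that their vectors span $\mathcal L$, and take $t_r=\lceil Ms_r\rceil$ with $s_r>0$. Dividing by $M$ and letting $M\to\infty$ shows that the polynomial vanishes at $\sum_rs_r\Phi(u_r)$. As a polynomial in $s$, it vanishes on an open set and hence identically. □

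**Lemma 2.** *(Proportional flows) Suppose every schedule on $G$ has an objective. For each cycle $j_0,\dots,j_k=j_0$, there are $t$ and $\kappa>0$ such that $f_{j_0j_1}=\kappa f_{j_{t+1}j_t}$ under all schedules.*

*Proof.* By Lemma 1, Eq. (7) is an identity in the polynomial ring on $\mathcal L$. Each flow is a nonzero linear form, and hence a prime of this ring. Thus $f_{j_0j_1}$ divides a factor on the right and is proportional to it. The constant is positive because flows are positive. □

### C. From Proportional Flows to Three Types

Lemma 2 gives a single coincidence between two flows. We show that anonymity turns it into one of the three types.

**Lemma 3.** *(Disjoint balls) Let $A$ and $A'$ be functions of the words seen in two disjoint balls, each unchanged when its word is replaced by a power. If $A=A'$ under every schedule, then both are constant.*

*Proof.* Take any words $v,v'$ for the two balls, with $k$ and $k'$ ticks. The powers $v^{k'}$ and $(v')^k$ have equally many ticks and no other common letter. Interleave them with their ticks identified, and append any missing clients. This schedule gives $A(v)=A'(v')$, and $v,v'$ were arbitrary. □

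*Proof that (a) implies (b).* For an arc $e=(j,i)$, write $f_e=f_{ji}$, and let the ball of $e$ be that of its receiver $j$.

Suppose two arcs with disjoint balls have proportional flows. By Lemma 3, $f_e/N_*$ is constant. By invariance, the constant is the same for all arcs, so the rule has all three types. We exclude this case below.

*Step 1: Pass to a tree.* Let $\mathbb T$ be the infinite $d$-regular tree. The flow of an arc of $\mathbb T$ is defined for any finite word that contains $*$ and every letter of its ball. Write $e\approx e'$ if $f_e=\kappa f_{e'}$ for some constant $\kappa>0$ whenever both are defined. Since missing letters can be appended, this is an equivalence relation. It is invariant under automorphisms of $\mathbb T$.

Finite connected $d$-regular graphs of arbitrarily large girth exist [19]. Let $G_0$ be one with girth above $6R+1$. Lemma 2 gives two distinct arcs of $G_0$ with proportional flows. Their balls intersect, so both balls lie within distance $3R$ of the first receiver. This region is a tree and embeds in $\mathbb T$. We obtain distinct arcs $e=(j,i)$ and $e'$ of $\mathbb T$ with $e\approx e'$.

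*Step 2: Locate the center.* The class $\mathcal C$ of $e$ is finite, because the ball of each member meets the ball of $e$. Let $Z$ be the center of the smallest subtree containing $\mathcal C$. Thus $Z$ is the vertex or edge left after repeatedly deleting all leaves. An automorphism of $\mathbb T$ that sends $e$ into $\mathcal C$ preserves $\mathcal C$, and therefore preserves $Z$.

In particular, every automorphism fixing $j$ and $i$ preserves $Z$. Root $\mathbb T$ at the edge $\{j,i\}$. As $d\ge3$, every other vertex has a sibling. Swapping their subtrees fixes $j$ and $i$, but moves that vertex and the edge to its parent. Hence $Z$ is $j$, $i$, or the edge $\{j,i\}$.

*Step 3: Identify the type.* Some automorphism sends $e$ to $e'$, and it preserves $Z$. In the three cases, respectively, $e'$ has the same receiver as $e$, has the same sender, or is the reverse of $e$.

In each case an automorphism interchanges $e$ and $e'$. So $f_e=\kappa f_{e'}=\kappa^2f_e$, and $\kappa=1$. Automorphisms act transitively on the pairs of arcs of each kind. Hence all pairs of the kind in question have equal flows. This is the pull, push, or exchange identity on $\mathbb T$.

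*Step 4: Return to finite graphs.* Let $G$ be admissible. The covering map $\mathbb T\to G$ is injective on each ball. Lift a pair of arcs of the relevant kind to $\mathbb T$. In the schedule, replace each client by a list of its preimages in the two lifted balls. Each ball sees the same word as in $G$, so the identity holds in $G$. □

### D. Exponential Imbalance

Assume that (a) fails. The idea is to cut an edge that carries a net current and chain many copies of the resulting graph.

*Proof of Eq. (9). Step 1: Nearly equal speeds.* Some admissible instance $(G,u_0)$ violates Eq. (7). Let $P$ be the difference of the two sides, and let $u_1$ contain each letter once. The polynomial $s\mapsto P(s\Phi(u_0)+\Phi(u_1))$ has leading coefficient $P(\Phi(u_0))\ne0$.

Choose a non-root $s>0$ with $s\max_jN_j(u_0)<\delta$. By Eq. (10), for large $t$ the schedule
$$u=u_0^{2\lceil st\rceil}u_1^{2t+1}$$
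violates Eq. (7) and has speed ratio at most $1+\delta$. It is also odd. Fix this $u$, and let $K$ be its largest count.

*Step 2: Cut an edge.* By Claim 2, some edge $\{p,q\}$ has $g_pf_{pq}\ne g_qf_{qp}$. Summing Eq. (5) over a set shows that the net current across any cut is zero. So this edge is not a bridge, and $G'=G-\{p,q\}$ is connected. Let $g'>0$ solve Eq. (5) on $G'$ with the same numerical flows, and put
$$r=\frac{g'_pf_{pq}}{g'_qf_{qp}}.$$
If $r=1$, then $g'$ also solves Eq. (5) on $G$, which contradicts the choice of the edge. After interchanging $p$ and $q$ if necessary, $r>1$.

*Step 3: Build a ring.* Take $2M$ copies of $G'$, with vertices $(v,k,\sigma)$ for levels $1\le k\le M$ and signs $\sigma=\pm$. Join $(p,k,\sigma)$ to $(q,k+1,\sigma)$ for $k<M$. Add two end edges, from $(q,1,+)$ to $(q,1,-)$ and from $(p,M,+)$ to $(p,M,-)$.

The resulting graph is connected and $d$-regular, with $n=2M|V|$ clients. A cycle either stays in one copy or uses all $2M$ connecting edges. Hence the graph is admissible for large $M$.

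In $u$, replace each client by a list of all its copies. This preserves all counts. At levels $R<k\le M-R$, walks of length $R$ avoid the end edges. There, projection to $G$ identifies balls and the words they see. Receivers at these levels therefore have the same flows as in $G$.

*Step 4: Solve the balance equations.* Let $\hat g$ solve Eq. (5) on the ring, and set $\Gamma_k(v)=\hat g(v,k,+)+\hat g(v,k,-)$. The net current between consecutive levels is zero, so
$$\Gamma_k(p)f_{pq}=\Gamma_{k+1}(q)f_{qp},\qquad R+1\le k\le M-R-1.\tag{11}$$
Let $k_0=R+2$ and $k_1=M-R-1$. For $k_0\le k\le k_1$, add the balance equations at $(v,k,+)$ and $(v,k,-)$. By Eq. (11), the terms from connecting edges cancel. Thus $\Gamma_k$ solves Eq. (5) on $G'$ and is a multiple of $g'$. Using Eq. (11) again and rescaling,
$$\Gamma_k=r^{k-k_0}g',\qquad k_0\le k\le k_1.$$

All flows of the ring lie between positive constants independent of $M$, since the schedule is $K$-bounded. By Eq. (5), the values of $\hat g$ at adjacent vertices are within a constant factor. The levels $k\le k_0$ form a connected graph of bounded size, and so do the levels $k\ge k_1$.

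Therefore $\hat g=\Theta(1)$ on the first part, $\hat g=\Theta(r^M)$ on the second, and the total mass is $\Theta(r^M)$. Since $1\le N_j\le K$, Eq. (9) follows. □

### E. Analysis

**Statistical Gain.** The trichotomy decides whether a growing federation can drive every client's estimation error to zero.

**Corollary 1.** *(Mean estimation) In the setting of Theorem 1, let $F_j(x)=\frac12(x-\zeta_j)^2$, where the $\zeta_j$ are i.i.d. with variance one. For the three types, $\lim_{\rho\to\infty}\max_j\operatorname{Var}(x_j)=O(1/n)$ uniformly over $K$-bounded instances. For any other local rule, on the instances of Eq. (9), one client has $\operatorname{Var}(x_j)\ge c^2$ for every $\rho$.*

*Proof.* Define $(\Lambda v)_j=\sum_i(f_{ji}/N_j)(v_j-v_i)$. Then $x=H\zeta$ with $H=(I+\rho\Lambda)^{-1}$, and $w^\top H=w^\top$. Zero is a simple eigenvalue of $\Lambda$, so $H\to\mathbf 1w^\top$ as $\rho\to\infty$. The limiting variance is $\sum_iw_i^2\le\max_iw_i$, which is $O(1/n)$ by (c).

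Let $v$ be column $j$ of $H$. Its maximum is positive, since $w^\top v=w_j$. At a maximizer $i\ne j$, the equation $v_i+\rho(\Lambda v)_i=0$ would give $v_i\le0$. Hence $H_{jj}=\max_iv_i\ge w_j$, and $\operatorname{Var}(x_j)\ge w_j^2$. □

**Speed Laws.** The exponents in Table I are the only possible ones.

**Theorem 2.** *(Zero, one, or two) Suppose a local rule with $d\ge3$ has $w_j\propto\Psi(\lambda_j)$ on every admissible instance, for a positive function $\Psi$ on the positive rationals. Then*
$$\Psi(\lambda)=\lambda(A+B\lambda)\quad\text{or}\quad\Psi(\lambda)=\frac{\lambda}{A+B\lambda},$$
*with $A,B\ge0$ not both zero. All these laws occur. In particular, $\Psi(\lambda)=\lambda^\gamma$ is possible exactly for $\gamma\in\{0,1,2\}$.*

*Proof.* Only finitely many speeds occur on $K$-bounded instances. So (c) holds and the rule has a type. Exchange gives $\Psi(\lambda)\propto\lambda$, because any two speeds occur together in some instance.

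Put $\psi=\Psi/\lambda$ for push and $\psi=\lambda/\Psi$ for pull. By Eqs. (6) and (8), the quantity $h_j/(N_*\psi(\lambda_j))$ is the same for all clients of an instance. It is computed from the word in one ball and is unchanged under powers. Lemma 3, applied on $G_0$, shows that it is also independent of the schedule. Thus $h_j$ is a fixed multiple of $N_*\psi(N_j/N_*)$.

Apply Eq. (10) to $u_1^{Mt_1}u_2^{Mt_2}$, whose speeds do not depend on $M$. Dividing by its number of ticks and letting $M\to\infty$ shows that $\psi$ preserves rational convex combinations. So $\psi$ is affine, and positivity gives $A,B\ge0$.

Conversely, use gain $A$ at each tick. Use gain $B$ at each upload of the sender for the first law, and of the receiver for the second. □

**Schedule-Independent Influence.** The next result needs neither locality nor anonymity.

**Theorem 3.** *(Neutral rules) Fix any connected graph and any finite-memory rule that uses every edge. The influence vector is independent of the schedule if and only if $f_{ji}=c_{ji}N_j$ for constants $c_{ji}>0$. In that case, the solution of Eq. (4) is also independent of the schedule.*

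*Proof.* Suppose $w$ is fixed. Eq. (5) at client $i$ reads
$$\sum_{j\sim i}\frac{w_jf_{ji}}{N_j}=\frac{w_i}{N_i}\sum_{j\sim i}f_{ij}.$$
Multiply by $\prod_{k\in V}N_k$. By Lemma 1, the result is a polynomial identity on $\mathcal L$. For a given $j\sim i$, every term other than $w_jf_{ji}\prod_{k\ne j}N_k$ contains the factor $N_j$. The counts are linearly independent forms, so $N_j$ divides $f_{ji}$. Conversely, if $f_{ji}=c_{ji}N_j$, the counts cancel from Eq. (4). □

If a neutral rule acts only at the sender's uploads, its average gain per upload is $c_{ji}\lambda_j/\lambda_i$. It must therefore *amplify* slow senders without bound, which no bounded decay can do. The pull example in Table I, a pairwise analogue of the interval weights of [8], achieves $c_{ji}=W_{ji}$.

**Adaptive Learning Rates.** Suppose clients multiply their learning rates by positive factors computed by a local finite-memory function. Then $N_j$ in Eqs. (4) and (6) is replaced by the sum of these factors over a period. The vector $g$ is unchanged, and the new sums lie between positive constants on $K$-bounded instances. Theorem 1 therefore still holds.

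**Role of the Assumptions.** Theorem 1 fails for $d=2$. On a cycle, let each client listen to one neighbor whenever the other uploads. Then $f_{j,j\pm1}=N_{j\mp1}$ has none of the three types, but satisfies Claim 2 with $g_j=1/(N_{j-1}N_jN_{j+1})$.

Finite memory is also needed. At each upload of $i$, use the square root of the empirical speed of $j$ as the gain. The limiting flows are $f_{ji}=N_i\lambda_j^{1/2}$, which have an objective with $w_j\propto\lambda_j^{3/2}$. Push-sum [14] likewise lies outside our class, since its weights depend on the whole network's history.

## V. Case Study: PACE

### A. PACE Has None of the Three Types

Take equal weights, including the self-weight, and let each letter occur once per period. Staleness is then constant, whether measured in ticks or rounds. Eq. (2) gives $f_{ji}\propto1/(1+k)$ when $i$ is the $k$-th neighbor to upload after $j$. This is not of pull type.

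Now schedule $j,i,l$ consecutively, where $j$ and $l$ are neighbors of $i$. Then $f_{ji}\propto1/2$, whereas $f_{ij}=f_{li}\propto1/(1+d)$. This excludes exchange and push. Hence Eq. (9) applies to the collaboration-based decay times any positive function of staleness in ticks.

**Corollary 2.** *(Complete graph) On the complete graph with $n\ge3$, consider a finite-memory rule that uses every edge and is invariant under relabeling clients. It has an objective under every schedule if and only if its flows have one of the three types. With equal weights, gains proportional to Eq. (2) fail this condition.*

*Proof.* By Lemma 2 on a triangle, $f_{12}$ is proportional to $f_{21}$, $f_{32}$, or $f_{13}$. In each case a transposition interchanges the two arcs, so the constant is one. Relabeling gives exchange, push, or pull. The converse is Eq. (8), and the last statement is the calculation above. □

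### B. Exact Influence at Finite Step Size

We now run Eqs. (1) and (2) without taking a limit. Consider the path $1,\dots,n$ with $n\ge3$. Each edge has weight $1/3$, and the self-weights make $W$ doubly stochastic. Clients upload in a fixed cyclic order, so they share one staleness factor $s=(1+\tau)^{-a}\in(0,1)$. Put $r=(3-s)/2$.

**Theorem 4.** *(PACE on a path) In this setting, under Assumption 1 and for $0<\eta\le1/L$, the dispatched models converge to a limit $x$. There is a unique probability vector $w$ such that $\sum_jw_j\nabla F_j(x_j)=0$ for all losses. For the order $1,\dots,n$,*
$$\frac{w_n}{w_1}=r^{n-2},\qquad w_n\ge\frac{1-s}{3-s}.$$
*For a uniformly random cyclic order, $n^{-1/2}\log_r(w_n/w_1)$ converges in distribution to $\mathcal N(0,5/3)$.*

*Proof.* Between two uploads, an interior client hears one neighbor with coefficient $s/2$ and then the other with coefficient $s/3$. Their weights in the dispatched model are $(s/2)(1-s/3)$ and $s/3$, which have ratio $r$. An end client gives weight $s/3$ to its neighbor. Let $Q$ be the resulting stochastic matrix, and let $T_j=I-\eta\nabla F_j$.

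Each $T_j$ is $(1-\eta\mu)$-Lipschitz, so $x_j=\sum_iQ_{ji}T_i(x_i)$ has a unique solution. A model dispatched in period $t+1$ combines uploads trained from models dispatched in periods $t-1$ and $t$. The largest error thus satisfies $e_{t+1}\le(1-\eta\mu)\max(e_t,e_{t-1})$, which proves convergence.

With $z_j=T_j(x_j)$, we have $\eta\nabla F_j(x_j)=((Q-I)z)_j$. Any $z$ arises from suitable losses. Hence $w$ is precisely the stationary vector of $Q$.

Let $\xi_j=1$ if client $j$ hears $j+1$ before $j-1$, and let $\xi_j=-1$ otherwise. Detailed balance on the path gives
$$\frac{w_n}{w_1}=\prod_{j=1}^{n-1}\frac{Q_{j,j+1}}{Q_{j+1,j}}=r^{\xi_2+\dots+\xi_{n-1}}.$$
For the order $1,\dots,n$, all $\xi_j=1$ and $w\propto(1,1,r,\dots,r^{n-2})$. These entries sum to at most $r^{n-1}/(r-1)$, which gives the bound on $w_n$.

For a random order, give the clients independent uniform phases on $\mathbb R/\mathbb Z$. The phase differences $U_j\in[0,1)$ from $j$ to $j+1$ are independent and uniform, and $\xi_j=\operatorname{sign}(1-U_{j-1}-U_j)$. This sequence is stationary, centered, bounded, and 1-dependent. Moreover, $\mathbb E[\xi_j\xi_{j+1}]=\mathbb E[(1-2U_j)^2]=1/3$. The central limit theorem for such sequences [20] gives limiting variance $1+2/3$. □

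For $n=100$ and the exponent $a=1.5$ used in [1], the ordered schedule gives $w_n/w_1>10^{17}$. One client then holds about a third of all influence. Without the staleness factor, $s=1$ and $Q=W$, as the derivation in [1] intends. The imbalance arises because that factor breaks the cancellation in the running normalization.

## VI. Conclusion

We classified the averaged equations of local finite-memory buffer rules under periodic schedules on admissible regular graphs. Pull, exchange, and push rules always have an objective, and every other rule can be exponentially unbalanced at nearly equal speeds. Our results hold the graph fixed and omit multicast, so they do not contradict the measurements in [1]. Whether graph estimation or multicast weakens the imbalance remains open.

## Appendix

### A. Proof of Claim 1

We use the maximum of the Euclidean norms of all models, and take $\eta$ sufficiently small. Constants may depend on the rule, the instance, the losses, and $\rho$. By Assumption 1, $I-t\nabla F_j$ is $(1-t\mu)$-Lipschitz for $0\le t\le1/L$.

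**Existence and Uniqueness.** Let $D_j=\sum_if_{ji}$. The solutions of Eq. (4) are the fixed points of
$$x_j\mapsto(1-\eta\rho D_j)x_j-\eta N_j\nabla F_j(x_j)+\eta\rho\sum_if_{ji}x_i.$$
The first two terms together have Lipschitz constant at most $1-\eta\rho D_j-\eta N_j\mu$. The whole map is therefore a contraction.

**Contraction of the Iterates.** Give each client two slots. Regard Eq. (1) as training the slot held by the client and then swapping the roles of the two slots. After the first $m$ periods, the gains are periodic. Let $\mathcal P$ be the map on slots over two periods. It restores all roles and trains each slot of client $j$ exactly $N_j$ times.

Consider two runs at distance $\Delta$. No step increases this distance. Just after a slot is trained, its own distance is at least $\eta\mu\Delta$ below $\Delta$. Each later mixing step retains a fraction $1-O(\eta)$ of this deficit, and training does not reduce it. Thus $\mathcal P$ is $(1-\eta\mu/2)$-Lipschitz.

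**Location of the Fixed Point.** Let $X$ place $x_j$ in both slots of each client $j$. Since $N_j$ is odd, the slots have opposite roles at corresponding events of the two periods. Each slot therefore receives total gain exactly $f_{ji}$ from neighbor $i$.

Every step changes the state by $\eta$ times a Lipschitz function. Starting from $X$, each slot of $j$ thus moves by
$$-\eta\Big(N_j\nabla F_j(x_j)+\rho\sum_if_{ji}(x_j-x_i)\Big)+O(\eta^2)=O(\eta^2).$$
The fixed point of $\mathcal P$ lies within $2\|\mathcal P(X)-X\|/(\eta\mu)=O(\eta)$ of $X$. So, up to a constant factor, do the intermediate states of its orbit, and all runs converge to this orbit.

For the single-model update, the same argument applies with one slot and one period, and needs no parity condition. □
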